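\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\Leb}{\operatorname{Leb}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Impulse Control of a Diffusion with a Change Point:\\
How Many State Variables Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the impulse control of a diffusion whose drift switches, at an
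unobserved exponential time, to an unobserved random regime. For a prior with
$m$ regimes, Abbas-Turki, Karatzas and Li reduced this problem to a fully
observed one with $2m+2$ state variables. We remove the dependence on $m$, at a
quantified cost. With Lipschitz coefficients, a bounded ratio of drift to
volatility and a fixed number of bounded impulses, $n+2$ variables yield values
and controls that are optimal within $O(n^{-1/2})$, for every prior. If the drift
is affine in a bounded scalar parameter, the error is at most $n^{-(1+o(1))n}$.
For geometric Brownian motion with a uniform prior on $m$ equally spaced drifts
in a fixed interval, we prove a matching lower bound that covers nonlinear
statistics. Suppose that one statistic must give the values for all normalized
rewards within $\varepsilon$, through smooth functions whose derivatives are at
most exponential in its dimension. Then, as $m\to\infty$ and $\varepsilon\to0$,
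its least dimension is asymptotic to
$\min\{m,\log(1/\varepsilon)/\log\log(1/\varepsilon)\}$.
\end{abstract}

\section{Introduction}

An investor follows a stock whose rate of return is going to jump, at a moment
and to a level that she cannot see. She trades at a few times of her choice and
learns from the prices alone. If she regards a thousand new levels as possible,
or a whole interval of them, how many numbers must she keep up to date in order
to trade almost optimally? Could a cleverly chosen nonlinear summary of the price
history do with fewer than the obvious linear ones?

In general terms, we are asking for the size of a fully observed problem that can
stand in for a partially observed one. The main result of \cite{AKL} Abbas-Turki,
Karatzas and Li (2014), their Theorem 3.1, supplies such a problem for the
impulse control of a diffusion with a change point. Its state serves for all
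reward functions at once. It has $2m+2$ components when the new regime has $m$
possible values, and priors with infinite support are excluded. Three lines of
work bear on whether one can do better.

The first concerns exact reductions. The filtering equations of \cite{Won} Wonham
(1965) and \cite{Zak} Zakai (1969) use one variable for each hidden state. Control
problems built on such filters are treated in \cite{CF} Confortola and Fuhrman
(2026) and \cite{FPR} Fuhrman, Pham and Ruda (2026). In detection problems with a
random new regime, the dimension likewise follows the number of atoms of the
prior; see \cite{BDK} Bayraktar, Dayanik and Karatzas (2006), and \cite{EV}
Ekstr\"om and Vaicenavicius (2017), who also bound the loss from using a one-point
prior. For a hidden parameter that enters linearly and never changes, \cite{CKM}
Cohen, Knochenhauer and Merkel (2023) use a state of fixed dimension for every
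bounded prior.

The second line concerns approximation by finitely many atoms. Particle
approximations of a controlled filter on the torus are quantified in \cite{BEHZ}
Bayraktar, Ekren, He and Zhang (2026), where a square-root rate appears. For
static Gaussian mixtures, \cite{WV} Wu and Verd\'u (2010) used Gauss quadrature.
Closest to our rate is \cite{MWY} Ma, Wu and Yang (2024). They show that, up to
constant factors, $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ components are
sufficient, and in the worst case necessary, to approximate a Gaussian mixture
whose mixing law lives on a fixed interval. Their lower bound is about finite
mixtures. The third line consists of impossibility results for nonlinear
statistics, such as those of \cite{HMS} Hazewinkel, Marcus and Sussmann (1983) and
\cite{Oco} Ocone (1988) for the cubic sensor. These rule out exact
finite-dimensional filters and give no rate for approximate ones.

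This paper proves a reduction theorem whose dimension does not depend on the
prior. Under the Lipschitz and boundedness conditions of \cite{AKL}, a fully
observed problem with $n+2$ state variables reproduces the expected reward of
every control within $O(n^{-1/2})$. When the drift is affine in a bounded scalar
parameter, the error is at most $(K/n)^n$, with explicit constants (Theorem
\ref{thm main}). The harder half of the paper is the converse for geometric
Brownian motion with a uniform prior. Among statistics that serve all rewards and
satisfy quantitative smoothness bounds, the exponent $n\log n$ is optimal,
including its leading constant (Theorems \ref{thm lower} and \ref{thm dim}). Under
Lipschitz bounds alone, at most half of the variables can be saved
asymptotically. As in \cite{Oco}, the obstruction is that finitely many
coordinates of the filter have a joint density. The new point is a bound on this
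density as the number of coordinates grows. We derive it from the fact that a
polynomial cannot be very small along the graph of a Brownian motion.

Section \ref{sec model} describes the model. Section \ref{sec upper} constructs the
reduced problems and estimates their error. Section \ref{sec lower} proves the
lower bound for geometric Brownian motion. Section \ref{sec disc} discusses
extensions and the scope of the results.

\section{Problem formulation}\label{sec model}

Section \ref{sec 21} introduces the diffusion and Section \ref{sec 22} the
criterion. The model is that of \cite{AKL}, except that the prior is arbitrary and
the rewards need no smoothness.

\subsection{The diffusion and its hidden regime}\label{sec 21}

A probability space with measure $\PP^0$ carries three independent objects: a
standard Brownian motion $W^0(\cdot)$, an exponential time $\rho$ of rate
$\lambda>0$, and a random variable $U$ with law $\nu$ on a Borel set
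$\Theta\subset\R$. We write $\F$ for the augmented filtration of $W^0(\cdot)$ and
$\|\cdot\|_p$ for the norm of $L^p(\PP^0)$. The hidden regime is $\theta(t)=\mu_0$
for $t<\rho$, and $\theta(t)=U$ for $t\ge\rho$. The horizon $T$ is finite.

\begin{assumption}\label{ass coef}
The drift $b(t,x;u)$, the volatility $\sigma(t,x)>0$ and the jump size
$\gamma(x,z)$ are Borel. With $g:=b/\sigma$, there are constants $C,C'>0$ such
that, for all $t,x,x',z$ and all $u\in\Theta\cup\{\mu_0\}$,
\begin{gather*}
|g(t,x;u)|\le C,\qquad |\sigma(t,0)|\le C',\qquad |\gamma(x,z)|\le C',\\
|\sigma(t,x)-\sigma(t,x')|+|g(t,x;u)-g(t,x';u)|\le C'|x-x'|.
\end{gather*}
\end{assumption}

Fix $N\ge1$. A control $\alpha=\{(\tau_i,\zeta_i)\}_{i=1}^N$ consists of
$\F$-stopping times $0<\tau_1<\dots<\tau_N\le T$ and real
$\F(\tau_i)$-measurable variables $\zeta_i$. The set of controls is $\I$. The
state $X=X^\alpha$ solves
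\begin{equation}\label{state}
X(t)=x_0+\int_0^t\sigma(s,X(s))\,dW^0(s)+\sum_{\tau_i\le t}\gamma(X(\tau_i-),\zeta_i).
\end{equation}
Since $\sigma>0$, observing $X(\cdot)$ reveals $W^0(\cdot)$. For a bounded
integrand $k(\cdot)$ put
$\mathcal E_t(k):=\exp\{\int_0^tk\,dW^0-\frac12\int_0^tk^2\,ds\}$, and let
\[
Z^\alpha(t):=\mathcal E_t\big(g(\cdot,X(\cdot);\theta(\cdot))\big).
\]
Under the physical measure $Z^\alpha(T)\cdot\PP^0$, the pair $(\rho,U)$ keeps its
law and $X(\cdot)$ acquires the drift $b(t,X(t);\theta(t))$.

\subsection{The criterion}\label{sec 22}

\begin{assumption}\label{ass rew}
The rewards $h(x)$, $\xi(x)$ and $c(x,z)$ are Borel and grow at most polynomially
in $x$, uniformly in $z$.
\end{assumption}

The total reward of a control, and the size of the rewards, are
\[
G^\alpha:=\int_0^Th(X(t))\,dt+\xi(X(T))+\sum_{i=1}^Nc(X(\tau_i-),\zeta_i),
\qquad \|G\|:=\sup_{\alpha\in\I}\|G^\alpha\|_2 .
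\]
The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities bound all moments of
$\sup_t|X(t)|$ uniformly in $\alpha$. Hence $\|G\|$ is finite, and it does not
depend on $\nu$. The problem is to find
\begin{equation}\label{problem}
V_\nu:=\sup_{\alpha\in\I}J_\nu(\alpha),\qquad
J_\nu(\alpha):=\E^0[Z^\alpha(T)G^\alpha].
\end{equation}
A control is $\delta$-optimal if $J_\nu(\alpha)\ge V_\nu-\delta$. Let
$\I(t,\alpha)$ be the set of controls that make the same interventions as $\alpha$
during $[0,t]$. The value at time $t$, in the unnormalized form suited to $\PP^0$,
is
\begin{equation}\label{value t}
V_\nu(t;\alpha):=\esssup_{\alpha'\in\I(t,\alpha)}
\E^0\big[Z^{\alpha'}(T)G^{\alpha'}\,\big|\,\F(t)\big].
\end{equation}

\section{Reducing the impulse control problem}\label{sec upper}

Section \ref{sec 31} attaches a fully observed problem to each finitely supported
prior and shows how to compare two priors. Sections \ref{sec 32} and \ref{sec 33}
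construct good priors with $n$ atoms, for general and for affine drifts. Section
\ref{sec 34} draws the conclusion.

\subsection{Changing the measure and changing the prior}\label{sec 31}

We always take versions of stochastic integrals that are jointly measurable in
their parameters. Let $L(t;u):=\mathcal E_t(g(\cdot,X(\cdot);u))$ and
\begin{equation}\label{Phi}
\Phi_0(t):=e^{-\lambda t}L(t;\mu_0),\qquad
\Phi(t;u):=L(t;u)\int_0^t\frac{\lambda\Phi_0(s)}{L(s;u)}\,ds .
\end{equation}
Integrating out $(\rho,U)$, which is independent of $\F(T)$, gives the martingale
\begin{equation}\label{Znu}
Z^\alpha_\nu(t):=\E^0[Z^\alpha(T)\mid\F(t)]=\Phi_0(t)+\int_\Theta\Phi(t;u)\,\nu(du).
\end{equation}
In \eqref{problem} and \eqref{value t} we may replace $Z^\alpha(T)$ by
$Z^\alpha_\nu(T)$. The next lemma is the classical Zakai form of the reduction.

\begin{lemma}\label{lem exact}
Let $\nu'=\sum_{j=1}^np_j\delta_{u_j}$, $\Phi_j:=p_j\Phi(\cdot;u_j)$ and
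$\Sigma:=\Phi_0+\dots+\Phi_n$. Then
\begin{equation}\label{zakai}
\begin{aligned}
d\Phi_0&=-\lambda\Phi_0\,dt+g(t,X;\mu_0)\Phi_0\,dW^0,&\quad\Phi_0(0)&=1,\\
d\Phi_j&=\lambda p_j\Phi_0\,dt+g(t,X;u_j)\Phi_j\,dW^0,&\Phi_j(0)&=0,
\end{aligned}
\end{equation}
for $1\le j\le n$, and for every $\alpha\in\I$,
\begin{equation}\label{reduced}
J_{\nu'}(\alpha)=\E^0\Big[\int_0^T\Sigma(t)h(X(t))\,dt+\Sigma(T)\xi(X(T))
+\sum_{i=1}^N\Sigma(\tau_i)c(X(\tau_i-),\zeta_i)\Big].
\end{equation}
\end{lemma}

\begin{proof}
The product rule applied to \eqref{Phi} gives \eqref{zakai}. The process
$\Sigma=Z^\alpha_{\nu'}$ is a square-integrable martingale, so \eqref{reduced}
follows from Fubini's theorem and optional sampling.
\end{proof}

Maximizing \eqref{reduced} subject to \eqref{state} and \eqref{zakai} is a fully
observed Markovian problem with the $n+2$ state variables $X,\Phi_0,\dots,\Phi_n$.
We call it the \emph{reduced problem of $\nu'$}.

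\begin{remark}
In \cite{AKL} the terminal reward is expanded by It\^o's formula, which is why
$\xi$ is smooth there. The function $\beta$ in Lemma 3.2 of the arXiv version
contains a term $\xi'(x)\gamma(x,z)$ that should be deleted. For $b=h=c=0$,
$\xi(x)=x$, $\gamma\equiv1$ and $N=1$, it would give the value $x_0+2$ instead of
$x_0+1$. We do not use that expansion.
\end{remark}

For two priors define
\[
\dist(\nu,\nu'):=\sup_{\alpha\in\I}\|Z^\alpha_\nu(T)-Z^\alpha_{\nu'}(T)\|_2 .
\]
The supremum matters, because a control optimized for $\nu'$ may steer the state
to where the two models differ most.

\begin{lemma}\label{lem transfer}
For all $\alpha\in\I$ and $t\in[0,T]$, both $|J_\nu(\alpha)-J_{\nu'}(\alpha)|$ and
$\E^0|V_\nu(t;\alpha)-V_{\nu'}(t;\alpha)|$ are at most $\|G\|\,\dist(\nu,\nu')$.
\end{lemma}

\begin{proof}
The first bound is the Cauchy--Schwarz inequality. For the second,
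\[
|V_\nu(t;\alpha)-V_{\nu'}(t;\alpha)|\le\esssup_{\alpha'\in\I(t,\alpha)}
\E^0\big[|Z^{\alpha'}_\nu(T)-Z^{\alpha'}_{\nu'}(T)|\,|G^{\alpha'}|\,\big|\,\F(t)\big].
\]
Two controls in $\I(t,\alpha)$ can be pasted along any event of $\F(t)$, so the
family on the right is closed under pairwise maxima. Its essential supremum is
therefore the limit of an increasing sequence of its members. Each member has
expectation at most $\|G\|\,\dist(\nu,\nu')$.
\end{proof}

\subsection{General drifts}\label{sec 32}

Here nothing is assumed about the way $b$ depends on $u$. We sample the atoms from
$\nu$, as in Maurey's empirical method (\cite{Pis} Pisier (1981)), and control the
sampling error along all schedules of jumps at once.

A \emph{schedule} $a=\{(\tau_i,\eta_i)\}_{i=1}^N$ consists of stopping times in
$[0,T]$, in any order, and $\F(\tau_i)$-measurable jumps $\eta_i\in[-C',C']$. Put
$A^a(t):=\sum_i\eta_i\mathbf 1_{\{\tau_i\le t\}}$, and let $X^a$ solve
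\eqref{state} with $A^a(t)$ in place of the sum. Let $Z^a_u$ be the variable
$\Phi_0(T)+\Phi(T;u)$ formed with $X^a$, and let $Z^a_\nu:=\int Z^a_u\,\nu(du)$.

\begin{lemma}\label{lem stab}
For $p\ge2$ there is $K=K(p,C,C',T)$ such that, for all $u\in\Theta$ and all
schedules $a,a'$,
\[
\|Z^a_u\|_p\le K,\qquad
\|Z^a_u-Z^{a'}_u\|_p\le K\Big\|\Big(\int_0^T|A^a-A^{a'}|^2dt\Big)^{1/2}\Big\|_{2p}.
\]
\end{lemma}

\begin{proof}
Call the last norm $\delta$, and put $M:=(X^a-A^a)-(X^{a'}-A^{a'})$. The BDG
inequality and the Lipschitz property of $\sigma$ give
\[
\E^0\sup_{s\le t}|M(s)|^{2p}\le K\int_0^t\E^0\sup_{s'\le s}|M(s')|^{2p}\,ds+K\delta^{2p}.
\]
By Gronwall's inequality, $\|(\int_0^T|X^a-X^{a'}|^2dt)^{1/2}\|_{2p}\le K\delta$.

The variable $Z^a_u$ is the average, over the value $s$ of $\rho$, of
$\mathcal E_T(k^a)$. Here $k^a(t)$ equals $g(t,X^a(t);\mu_0)$ before $s$ and
$g(t,X^a(t);u)$ from $s$ on. Since $|k^a|\le C$, we have
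$\|\mathcal E_T(k^a)\|_{2p}\le K$. Since also $|k^a-k^{a'}|\le C'|X^a-X^{a'}|$, the
BDG inequality gives
$\|\log\mathcal E_T(k^a)-\log\mathcal E_T(k^{a'})\|_{2p}\le K\delta$. Now use
$|e^x-e^y|\le(e^x+e^y)|x-y|$ and H\"older's inequality, and average over $s$.
\end{proof}

\begin{proposition}\label{prop sample}
Under Assumption \ref{ass coef} there is $K=K(C,C',T,N)$ with the following
property. For every prior $\nu$ and every $n\ge1$, some prior $\nu_n$ on $\Theta$
with at most $n$ atoms satisfies $\dist(\nu,\nu_n)\le K/\sqrt n$.
\end{proposition}

\begin{proof}
Deterministic schedules are the points of the box $[0,T]^N\times[-C',C']^N$. Let
$\mathcal D$ be the union of the dyadic grids of this box. Take $U_1,\dots,U_n$
independent with law $\nu$, and independent of $W^0$. For $a\in\mathcal D$ put
\[
\Delta(a):=n^{-1/2}\sum_{j=1}^n\big(Z^a_{U_j}-Z^a_\nu\big).
\]
Given $W^0$, the summands are independent and centered. Moreover
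$\int_0^T|A^a-A^{a'}|^2dt\le K|a-a'|$ on the box. Let $p=4N+2$. The
Marcinkiewicz--Zygmund inequality and Lemma \ref{lem stab} give
\[
\E|\Delta(a)|^p\le K,\qquad \E|\Delta(a)-\Delta(a')|^p\le K|a-a'|^{2N+1},
\]
where $\E$ averages over $W^0$ and the $U_j$. The box has dimension $2N$, so
Kolmogorov's chaining estimate (\cite{RY} Revuz and Yor (1999), Theorem I.2.1 and
its proof) yields $\E\sup_{a\in\mathcal D}|\Delta(a)|^2\le K^2$, for a new $K$. By
Fubini's theorem we can fix values of $U_1,\dots,U_n$ whose empirical measure
$\nu_n$ satisfies
\begin{equation}\label{sup bound}
\Big\|\sup_{a\in\mathcal D}|Z^a_{\nu_n}-Z^a_\nu|\Big\|_2\le K/\sqrt n .
\end{equation}

Let $\alpha\in\I$, and let $a$ be its schedule, with
$\eta_i=\gamma(X^\alpha(\tau_i-),\zeta_i)$. Round each $\tau_i$ up and each
$\eta_i$ down to the $l$-th dyadic grid. The result is a schedule $a_l$ with
finitely many values, all in $\mathcal D$. By pathwise uniqueness and the local
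property of stochastic integrals, $Z^{a_l}_u=Z^{a'}_u$ almost surely on
$\{a_l=a'\}$. So \eqref{sup bound} gives
$\|Z^{a_l}_{\nu_n}-Z^{a_l}_\nu\|_2\le K/\sqrt n$. As $l\to\infty$, Lemma
\ref{lem stab} shows that $Z^{a_l}_u\to Z^a_u$ in $L^2$, uniformly in $u$. The
bound therefore holds for $\alpha$.
\end{proof}

The rate in Proposition \ref{prop sample} is optimal, even if the approximating
model may invent its own regimes.

\begin{proposition}\label{prop sharp}
Let $T=2$, $x_0=0$, $\sigma\equiv1$, $\gamma\equiv0$ and
$c_\lambda:=\int_0^1\lambda e^{-\lambda s}(1-s)\,ds$. For every $n\ge1$ there are a
drift satisfying Assumption \ref{ass coef} with $C=C'=1$, and a prior $\nu$ with
$2n+2$ atoms, such that
\[
\|Z_\nu(2)-\widehat Z\|_2\ge\frac{c_\lambda}{5\sqrt{n+1}}
\]
whenever $\widehat Z$ is the terminal likelihood \eqref{Znu} of a model with at
most $n$ post-change regimes, whatever its bounded drifts, its weights and its
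change rate.
\end{proposition}

\begin{proof}
Let $m=2n+2$, let $\nu$ be uniform on $\{1,\dots,m\}$, and let $\mu_0=0$. Take
$b(t,x;0)=0$ and $b(t,x;j)=r_j(t):=\operatorname{sign}\sin(2^{M+j}\pi t)$, with a
large integer $M$. The variables $\chi_j:=\int_0^1r_j\,dW^0$,
$\eta_j:=\int_1^2r_j\,dW^0$ and $X(1)$ are independent standard normals. Define
\[
\psi_j:=\E^0[Z_\nu(2)\eta_j\mid\F(1)],\qquad
\widehat\psi_j:=\E^0[\widehat Z\eta_j\mid\F(1)].
\]
Bessel's inequality, applied given $\F(1)$, shows that
$\|Z_\nu(2)-\widehat Z\|_2^2\ge\E^0|\psi-\widehat\psi|^2$. The system
\eqref{zakai} is linear, so by the Markov property $\widehat\psi$ lies in a subspace
of $\R^m$ of dimension at most $n+1$ that depends only on $X(1)$.

On the other hand, $Z_\nu(2)$ is $m^{-1}\sum_j\Phi(1;j)e^{\eta_j-1/2}$ plus a
functional of the increments after time $1$. Hence $\psi_j-\Phi(1;j)/m$ is a
constant. With $a_j(s):=\int_s^1r_j\,dt$, the Cameron--Martin formula gives
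\[
Q_{ji}(x):=\E^0[\Phi(1;j)\chi_i\mid X(1)=x]
=\int_0^1\lambda e^{-\lambda s}e^{a_j(s)x-a_j(s)^2/2}\int_s^1r_ir_j\,dt\,ds .
\]
As $M\to\infty$, $Q(x)\to c_\lambda\,\mathrm{Id}$ uniformly in $|x|\le2$. By
Bessel's inequality again, the covariance matrix of $\psi$ given $X(1)=x$ dominates
$m^{-2}Q(x)Q(x)^{\top}$. For large $M$ and $|x|\le2$ it is thus at least
$c_\lambda^2/(4m^2)$ times the identity. Projecting on the orthogonal complement of
the subspace above, we get
\[
\E^0|\psi-\widehat\psi|^2\ge\PP^0(|X(1)|\le2)\,(m-n-1)\frac{c_\lambda^2}{4m^2}
\ge\frac{c_\lambda^2}{25(n+1)} .\qedhere
\]
\end{proof}

\subsection{Drifts that are affine in the parameter}\label{sec 33}

\begin{assumption}\label{ass aff}
We have $\Theta=[-1,1]$ and $g(t,x;u)=g_0(t,x)+u\,g_1(t,x)$ for $u\in\Theta$, where
$|g_1|\le\kappa$ for some $\kappa>0$.
\end{assumption}

Any drift that is affine in a bounded scalar parameter can be put in this form, by
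passing to the closed convex hull of the parameter set and rescaling. The
\emph{Gauss quadrature} of $\nu$ is the probability measure $\nu_n$ on $[-1,1]$ that
has at most $n$ atoms and the same moments as $\nu$ up to order $2n-1$
(\cite{Sze} Szeg\H{o} (1975), Section 3.4). We apply the classical error estimate
for analytic integrands, pathwise, to the likelihood.

\begin{proposition}\label{prop gauss}
Under Assumptions \ref{ass coef} and \ref{ass aff}, for every integer
$n\ge\kappa^2T/2$, the Gauss quadrature satisfies
\begin{equation}\label{gauss bound}
\dist(\nu,\nu_n)\le 8\exp\Big\{\frac{C^2T}2+C\sqrt{2nT}\Big\}
\Big(\frac{e\kappa^2T}{8n}\Big)^n .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\alpha$ and a value $s$ of $\rho$. Let $(k_0(t),k_1(t))$ equal
$(g(t,X(t);\mu_0),0)$ for $t<s$, and $(g_0(t,X(t)),g_1(t,X(t)))$ for $t\ge s$. Then
$F(z):=\mathcal E_T(k_0+zk_1)$ is a random entire function of $z$. For a bounded
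complex integrand $k$,
\[
|\mathcal E_T(k)|^2=\mathcal E_T(2\operatorname{Re}k)\exp\Big\{\int_0^T|k|^2dt\Big\}.
\]
Let $R\ge2$ and $z_\phi:=(Re^{i\phi}+R^{-1}e^{-i\phi})/2$. Since
$|z_\phi-\cos\phi|\le R/2$, we have $|k_0+z_\phi k_1|\le C+\kappa R/2$. Therefore
\[
\|F(z_\phi)\|_2\le M_R:=\exp\{T(C+\kappa R/2)^2/2\}.
\]
On $[-1,1]$, expand $F=\sum_jF_jT_j$ in Chebyshev polynomials. For $j\ge1$,
Cauchy's formula gives
$F_j=\pi^{-1}R^{-j}\int_0^{2\pi}F(z_\phi)e^{-ij\phi}d\phi$, so that
$\|F_j\|_2\le2R^{-j}M_R$. The integral of $T_j$ against $\nu-\nu_n$ vanishes for
$j<2n$, and has modulus at most $2$ for all $j$. Hence
\[
\Big\|\int F\,d(\nu-\nu_n)\Big\|_2\le4M_R\sum_{j\ge2n}R^{-j}\le8M_RR^{-2n}.
\]
The average of $\int F\,d(\nu-\nu_n)$ over $s$ is
$Z^\alpha_\nu(T)-Z^\alpha_{\nu_n}(T)$. The choice $R^2=8n/(\kappa^2T)\ge4$ gives
\eqref{gauss bound}.
\end{proof}

\subsection{The reduction theorem}\label{sec 34}

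\begin{theorem}\label{thm main}
Let Assumptions \ref{ass coef} and \ref{ass rew} hold, let $\nu$ be any prior and
let $n\ge1$. There is a prior $\nu_n$ with at most $n$ atoms, independent of the
rewards, such that for all $\alpha\in\I$ and $t\in[0,T]$,
\[
|J_\nu(\alpha)-J_{\nu_n}(\alpha)|\le\varepsilon_n\|G\|,\qquad
\E^0|V_\nu(t;\alpha)-V_{\nu_n}(t;\alpha)|\le\varepsilon_n\|G\| .
\]
The reduced problem of $\nu_n$ has at most $n+2$ state variables. Its value is
within $\varepsilon_n\|G\|$ of $V_\nu$, and each of its $\delta$-optimal controls is
$(\delta+2\varepsilon_n\|G\|)$-optimal for \eqref{problem}. One can take
\begin{enumerate}
\item[(i)] $\varepsilon_n=0$, if $\nu$ is supported on at most $n$ points;
\item[(ii)] $\varepsilon_n=K(C,C',T,N)/\sqrt n$, in all cases;
\item[(iii)] $\varepsilon_n$ equal to the right side of \eqref{gauss bound}, which is
$n^{-(1+o(1))n}$, if Assumption \ref{ass aff} holds and $n\ge\kappa^2T/2$.
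\end{enumerate}
\end{theorem}

\begin{proof}
Take $\nu_n=\nu$ in case (i), and use Propositions \ref{prop sample} and
\ref{prop gauss} in cases (ii) and (iii). Lemmas \ref{lem exact} and
\ref{lem transfer} give the reduced problem and the two estimates, whence
$|V_\nu-V_{\nu_n}|\le\varepsilon_n\|G\|$. If $\alpha$ is $\delta$-optimal for
$\nu_n$, then
$J_\nu(\alpha)\ge V_{\nu_n}-\delta-\varepsilon_n\|G\|\ge V_\nu-\delta-2\varepsilon_n\|G\|$.
\end{proof}

The numerical example of \cite{AKL} has $T=1$, volatility $0.2$ and rates of return
in $[-0.1,0.1]$, so that $C=\kappa=1/2$. For every prior on this interval,
\eqref{gauss bound} gives $\varepsilon_4<10^{-5}$ and $\varepsilon_5<10^{-7}$.

\section{A lower bound for geometric Brownian motion}\label{sec lower}

We now ask whether some other statistic, not necessarily derived from a prior or
from a linear equation, can beat Theorem \ref{thm main}(iii). Section \ref{sec 41}
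makes the question precise. Section \ref{sec 42} shows that the filter is spread
out in many directions, and Section \ref{sec 43} deduces the least dimension.

\subsection{Setting the problem}\label{sec 41}

Consider a geometric Brownian motion whose rate of return has a change point. Take
its logarithm, subtract the pre-change trend, and rescale space and time. This
leads to
\[
x_0=0,\qquad \sigma\equiv1,\qquad \mu_0=0,\qquad b(t,x;u)=u,\qquad T=2 .
\]
Fix $\lambda$ and an interval $[u_-,u_+]$ with $u_-<u_+$. For $2\le m<\infty$, the
prior $\nu$ is uniform on $m$ equally spaced points of this interval, including its
ends. For $m=\infty$, it is uniform on the interval.

A state that serves for all rewards must in particular serve when $h=c=\gamma=0$
and $\xi$ lies in the set $\mathcal P$ of polynomials with $\|\xi(X(2))\|_2\le1$.
We use only these problems, and only the time $t=1$. For them $X=W^0$,
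$\|G\|\le1$, and \eqref{value t} becomes
\[
V^\xi:=\E^0[Z_\nu(2)\xi(X(2))\mid\F(1)].
\]

\begin{definition}\label{def summary}
A \emph{summary of dimension $n$} is an $\F(1)$-measurable random vector $S$ in
$\R^n$, together with Borel functions $v^\xi:\R\times\R^n\to\R$, $\xi\in\mathcal P$.
Its \emph{error} is
\[
\sup_{\xi\in\mathcal P}\E^0\big|V^\xi-v^\xi(X(1),S)\big| .
\]
Given an integer $r\ge1$ and $\Lambda\ge1$, the summary is
\emph{$(r,\Lambda)$-regular} if there is a closed cube $D\subset\R^n$ of side at
most $\Lambda^n$ such that
\begin{enumerate}
\item[(a)] $\PP^0(S\in D)\ge3/4$;
\item[(b)] for all $\xi\in\mathcal P$ and $|x|\le2$, the function $v^\xi(x,\cdot)$ is
of class $C^{r-1}$ on $D$, and its partial derivatives of order $r-1$ are
$\Lambda^n$-Lipschitz there.
\end{enumerate}
\end{definition}

Some regularity is indispensable, because one real number can encode the whole
observed path in a Borel way. No condition is placed on how $S$ is computed from
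the path.

The reduced problem of a prior with $n$ atoms gives the summary
$S=(\Phi_1(1),\dots,\Phi_n(1))$, since $\Phi_0(1)=e^{-\lambda}$ is constant. Its
functions $v^\xi(x,\cdot)$ are affine, and $\E^0\sum_j\Phi_j(1)\le1$. So it is
$(r,4)$-regular for every $r\ge2$, with $D=[0,4]^n$. For the priors of Theorem
\ref{thm main}, its error is at most $\varepsilon_n$.

\subsection{A density bound for the filter}\label{sec 42}

Below, $B\ge2$ denotes a constant that depends only on $\lambda$ and $u_\pm$ and may
increase from one occurrence to the next. It never depends on $m$ or on the integer
$k\ge1$. We write $[p]$ for the largest modulus of a coefficient of a polynomial
$p$, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\nu)$.

The Hermite polynomials are defined by $e^{uy-u^2s/2}=\sum_{l\ge0}u^lH_l(y,s)$.
Thus
\begin{equation}\label{hermite}
H_l(y,s)=\sum_{2i\le l}\frac{y^{l-2i}(-s/2)^i}{(l-2i)!\,i!},\qquad
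\partial_yH_l=H_{l-1},\qquad \partial_sH_l=-\tfrac12H_{l-2},
\end{equation}
with $H_l=0$ for $l<0$. Cauchy's estimate on the circle $|u|=\sqrt l$ gives
\begin{equation}\label{hermite bound}
\sqrt{l!}\,|H_l(y,s)|\le\exp\{\sqrt l\,|y|+l/2\},\qquad 0\le s\le1 .
\end{equation}
The process $Y(s):=X(1)-X(1-s)$, $0\le s\le1$, is a $\PP^0$-Brownian motion. With
$f(s):=\lambda e^{-\lambda(1-s)}$, formula \eqref{Phi} reads
\begin{equation}\label{expansion}
\Phi(1;u)=\int_0^1e^{uY(s)-u^2s/2}f(s)\,ds=\sum_{l\ge0}u^lI_l,\qquad
I_l:=\int_0^1H_l(Y(s),s)f(s)\,ds .
\end{equation}

\begin{lemma}\label{lem orth}
If $m\ge k+1$, the orthonormal polynomials $P_j(u)=\sum_{l\le j}\pi_{jl}u^l$ of
$\nu$ exist for $0\le j\le k$, and $|\pi_{jl}|\le B^k$.
\end{lemma}

\begin{proof}
They exist because the support of $\nu$ has at least $k+1$ points. The measure
$2\nu$ dominates a mixture of uniform laws on arithmetic progressions with $k+1$
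terms and step $\delta\ge(u_+-u_-)/(2k+2)$. This is clear for $m=\infty$. For finite
$m$, put $q:=\lfloor m/(k+1)\rfloor$ and split the first $q(k+1)\ge m/2$ atoms
according to their index modulo $q$. Since $\int P_j^2d\nu=1$, we have
$P_j^2\le2(k+1)$ on one of these progressions. The coefficients of the $i$-th
Lagrange basis polynomial of that progression are at most
$B^k/(\delta^ki!\,(k-i)!)\le(2B)^k/(\delta^kk!)$ in modulus. As
$(k+1)^k\le e^{k+1}k!$, interpolation gives the claim.
\end{proof}

The next lemma is an inequality of Bernstein--Walsh type for the Brownian graph.
The constant is the same for all polynomials and all degrees.

\begin{lemma}\label{lem graph}
There is an almost surely finite random variable $K\ge1$ such that, for all $d\ge1$
and all real polynomials $p(y,s)$ of degree at most $d$,
\[
\max_{0\le s\le1}|p(Y(s),s)|\ge K^{-d}\,[p].
\]
\end{lemma}

\begin{proof}
We start in one variable. Let $\mu$ be a measure on $[-R,R]$ of finite mass $|\mu|$,
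with $\mu([x-t,x+t])\le At^{1/3}$ for all $x\in\R$ and $0<t\le1$. We claim that every
nonzero polynomial $q$ of degree at most $d$ satisfies
\begin{equation}\label{one var}
\int\log|q|\,d\mu\ge|\mu|\log[q]-d\big(|\mu|\log(2+R)+3A\big).
\end{equation}
Write $q(x)=q_*\prod_i(x-z_i)$, so that $[q]\le|q_*|\prod_i(1+|z_i|)$. For
$|x|\le R$ and complex $z$,
\[
\frac{|x-z|}{1+|z|}\ge\frac{|x-z|}{1+R+|x-z|}
\ge\frac{\min\{1,|x-\operatorname{Re}z|\}}{2+R}.
\]
Moreover, for real $x'$,
\[
-\int\log\min\{1,|x-x'|\}\,\mu(dx)=\int_0^1\mu(\{|x-x'|<t\})\,\frac{dt}t\le3A .
\]
Summing over the roots proves \eqref{one var}.

Let $\ell(y,s)$ be the local time of $Y$. By Trotter's theorem it is almost surely
locally H\"older continuous of order $1/3$ in $(y,s)$ (\cite{MP} M\"orters and Peres
(2010), Theorem 6.19). It vanishes when $|y|>\max|Y|$. Hence \eqref{one var}
applies, with common random values of $R$ and $A$, to all the measures $\ell(y,ds)$
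on $[0,1]$, whose masses are bounded in $y$. It also applies to the probability
measure $\ell(y,1)\,dy$.

Let $p=\sum_ip_i(y)s^i$ be nonzero, and choose $i$ with $[p_i]=[p]$. Then
$[p(y,\cdot)]\ge|p_i(y)|$, which is positive for all but finitely many $y$. The
occupation times formula (\cite{RY}, Exercise VI.1.15) and two uses of
\eqref{one var} give
\begin{align*}
\int_0^1\log|p(Y(s),s)|\,ds&=\int dy\int_0^1\log|p(y,s)|\,\ell(y,ds)\\
&\ge\int\log|p_i(y)|\,\ell(y,1)\,dy-K_1d\;\ge\;\log[p]-K_2d .
\end{align*}
The random variables $K_1,K_2\ge0$ do not depend on $p$ or $d$. Take $K=e^{K_2}$.
\end{proof}

Fix an event $\Omega_0\in\F(1)$ with $\PP^0(\Omega_0)\ge3/4$ on which $|X(1)|\le2$,
and on which both $K$ and the $1/3$-H\"older constant of $Y$ are below an absolute
constant. For $m\ge k+1$ define $\Xi=(\Xi_1,\dots,\Xi_k)$ by
\[
\Xi_j:=\sqrt{j!}\,\sum_{l=j}^{2k}\langle u^l,P_j\rangle I_l .
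\]
We have $|\langle u^l,P_j\rangle|\le B^l$, and this product is zero for $l<j$. On
$\Omega_0$, \eqref{hermite bound} gives $|I_l|\le B^l/\sqrt{l!}$. Using
\eqref{expansion} and $(2k+i)!\ge(k!)^2\,i!$, we obtain on $\Omega_0$
\begin{equation}\label{Xi bounds}
|\Xi_j|\le B^k,\qquad
\big|\Xi_j-\sqrt{j!}\,\langle\Phi(1;\cdot),P_j\rangle\big|\le B^k\frac{j!}{k!}.
\end{equation}
So $\Xi$ consists, up to a small error, of normalized coordinates of the filter.

\begin{proposition}\label{prop density}
Let $m\ge k+1$. For every Borel set $E\subset\R\times\R^k$, with sections $E_x$,
\[
\PP^0\big(\Omega_0\cap\{(X(1),\Xi)\in E\}\big)\le B^{k^2}\sup_x\Leb(E_x).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a polynomial for each direction.} Let $a\in\R^k$ be a unit vector.
Put $q:=\sum_{j=1}^ka_j\sqrt{j!}\,P_j$ and $\beta_l:=\langle u^l,q\rangle/\sqrt{l!}$.
Then $\beta_0=0$ and
\[
a\cdot\Xi=\sum_{l=1}^{2k}\beta_l\sqrt{l!}\,I_l .
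\]
Only the indices $j\le l$ contribute to $\beta_l$, so $|\beta_l|\le B^k$ for
$l\le2k$. Conversely,
\[
a_j=\frac{\langle P_j,q\rangle}{\sqrt{j!}}=\sum_{l\le j}\pi_{jl}\sqrt{l!/j!}\;\beta_l ,
\]
and Lemma \ref{lem orth} gives $\max_{l\le k}|\beta_l|\ge B^{-k}$. Define
\[
p_a(y,s):=\sum_{l=1}^{2k}\beta_l\sqrt{l!}\,H_{l-1}(y,s),\qquad
\varphi_a(s):=p_a(Y(s),s).
\]
By \eqref{hermite}, different values of $l$ contribute different monomials to $p_a$.
For $i=\lfloor(l-1)/2\rfloor$, the coefficient of $y^{l-1-2i}s^i$ in
$\sqrt{l!}\,H_{l-1}$ has modulus $\sqrt{l!}/(2^ii!)\ge2^{-i}$. Hence
$[p_a]\ge B^{-k}$.

On $\Omega_0$, Lemma \ref{lem graph} now gives $\max|\varphi_a|\ge B^{-k}$. By
\eqref{hermite} and \eqref{hermite bound}, the $1/3$-H\"older constant of
$\varphi_a$ is at most $B^k$ there. It follows that there is a deterministic integer
$M\le B^k$ with the following property. At each point of $\Omega_0$, and for each
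unit vector $a$, the function $\varphi_a$ has constant sign and modulus at least
$B^{-k}$ on one of the intervals $[(i-1)/M,i/M]$, $1\le i\le M$.

\emph{Step 2: a large Jacobian.} Let $e_i$ be the nonnegative tent function on the
$i$-th interval, with slopes $\pm\sqrt M$. Its integral is $M^{-3/2}/4$. The
variables $\eta_i:=\int_0^1e_i'\,dY$ are independent standard normals. They are
independent of $\widetilde Y:=Y-\sum_i\eta_ie_i$, and $\widetilde Y(1)=X(1)$. For
fixed $\widetilde Y$, the vector $\Xi$ is a polynomial function of $\eta\in\R^M$ of
degree at most $2k$. Its $k\times M$ Jacobian matrix $\mathcal J$ satisfies
\[
(\mathcal J^{\top}a)_i=\int_0^1\varphi_a(s)e_i(s)f(s)\,ds .
\]
Since $f\ge\lambda e^{-\lambda}$, Step 1 shows that on $\Omega_0$ we have
$|\mathcal J^{\top}a|\ge B^{-k}$ for all unit vectors $a$. Thus
$\det(\mathcal J\mathcal J^{\top})\ge B^{-2k^2}$. By the Cauchy--Binet formula, this
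determinant is the sum of the squares of at most $M^k$ minors $\det\mathcal J_I$,
where $I$ runs over the sets of $k$ columns. So on $\Omega_0$ some minor has modulus
at least $\delta:=B^{-k^2}$, with a larger $B$.

\emph{Step 3: change of variables.} Fix $I$, and condition on $\widetilde Y$ and on
the $\eta_i$ with $i\notin I$. This fixes $x=X(1)$, and $\Xi$ becomes a polynomial
map $\R^k\to\R^k$ of the remaining variables. By B\'ezout's theorem, each point has
at most $(2k)^k$ preimages with nonzero Jacobian determinant. The area formula
therefore gives
\[
\Leb\{\eta_I:\ \Xi\in E_x,\ |\det\mathcal J_I|\ge\delta\}\le(2k)^k\delta^{-1}\Leb(E_x).
\]
The density of $\eta_I$ is at most $1$, so the same bound holds for the conditional
probability of this set. Take expectations and sum over $I$. The resulting factor
$M^k(2k)^k\delta^{-1}$ is at most $B^{k^2}$.
\end{proof}

\subsection{The least dimension}\label{sec 43}

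A regular summary confines $\Xi$ to a thin neighborhood of an $n$-dimensional
surface. We estimate the volume of such neighborhoods by counting cells, in the
manner of Vitushkin (see \cite{YC} Yomdin and Comte (2004)). We use the bound of
\cite{Mil} Milnor (1964): the common zero set in $\R^n$ of polynomials of degree at
most $r$ has at most $r(2r-1)^{n-1}\le(2r)^n$ connected components.

\begin{lemma}\label{lem tube}
Let $1\le n<k$, $r\ge1$ and $0<\delta_1\le\dots\le\delta_k\le A$. Let
$Q:\R^n\to\R^k$ be a polynomial map of degree at most $r$. Then the set
\[
\mathcal T(Q):=\{y\in[-A,A]^k:\ \text{for some } s\in\R^n,\
|y_j-Q_j(s)|\le\delta_j\ \text{for all } j\}
\]
has Lebesgue measure at most $(2r)^n(84A)^k\prod_{j>n}(\delta_j/A)$.
\end{lemma}

\begin{proof}
Cut $\R^k$ into closed cells by the hyperplanes $y_j\in t_j+\delta_j\mathbb Z$. The
projection of $Q(\R^n)$ on any $n+1$ coordinates is a null set. We may therefore
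choose $t$ so that no point of $Q(\R^n)$ lies on more than $n$ of the hyperplanes.

Call a cell occupied if it meets $Q(\R^n)\cap[-2A,2A]^k$. Such a cell lies in
$[-3A,3A]^k$. Among its relatively open faces that meet $Q(\R^n)$, the interior
included, choose one of least dimension. Call it $F$, and call its affine hull $H$.
The relative boundary of $F$ misses $Q(\R^n)$. Hence $Q^{-1}(F)$ is a nonempty, open
and closed subset of $Q^{-1}(H)$. By Milnor's bound, a given $H$ arises from at most
$(2r)^n$ faces $F$, and each face belongs to at most $2^k$ cells.

Each $H$ is obtained by fixing at most $n$ coordinates, and there are at most
$7A/\delta_j$ possible values for the $j$-th. So the number of occupied cells is at
most $(2r)^n4^k\prod_{j\le n}(7A/\delta_j)$. These cells and their neighbors cover
$\mathcal T(Q)$. Multiplying by $3^k\prod_{j\le k}\delta_j$ gives the result.
\end{proof}

\begin{theorem}\label{thm lower}
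In the setting of Section \ref{sec 41}, fix $\Lambda\ge1$, an integer $r\ge1$ and
$\vartheta>1$. Suppose that either
\[
(\vartheta-1)^2>2\vartheta/r,\qquad\text{or}\qquad r=1\ \text{ and }\ \vartheta>2 .
\]
There is $n_0=n_0(\lambda,u_\pm,r,\Lambda,\vartheta)$ such that, for $n\ge n_0$ and
$\vartheta n<m\le\infty$, every $(r,\Lambda)$-regular summary of dimension $n$ has
error greater than $n^{-\vartheta n}$.
\end{theorem}

\begin{proof}
Suppose that the error is at most $\varepsilon:=n^{-\vartheta n}$. Put
$k:=\lfloor\vartheta n\rfloor$. Then $m\ge k+1$, $\varepsilon\le\vartheta^k/k!$, and
$k>n$ for large $n$. From now on $B$ may also depend on $\vartheta$. All $o(1)$ terms
are uniform in $m$ and in the summary.

\emph{Step 1: the summary nearly determines $\Xi$.} Let
$\xi_0,\dots,\xi_k\in\mathcal P$ be the first orthonormal polynomials of the normal
law $\mathcal N(0,2)$ of $X(2)$. By Markov's inequality, the event
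\[
\Omega_1:=\Omega_0\cap\{S\in D\}\cap
\Big\{\max_{i\le k}|V^{\xi_i}-v^{\xi_i}(X(1),S)|\le4(k+1)\varepsilon\Big\}
\]
has probability at least $1/4$. For $1\le j\le k$ and $x\in\R$, consider the
polynomial
\[
q_{j,x}(y):=\sqrt{j!}\,\sum_{l\le j}\pi_{jl}\,l!\,H_l(y-x,1)
=\sum_{i\le k}t_{ji}(x)\,\xi_i(y),
\]
where the second equality defines the $t_{ji}(x)$. By \eqref{hermite bound} and
Lemma \ref{lem orth}, its norm in $L^2(\mathcal N(0,2))$ is at most $B^kj!$ when
$|x|\le2$. Hence $|t_{ji}(x)|\le B^kj!$ for such $x$.

The mean of $l!\,H_l(\cdot,1)$ under $\mathcal N(u,1)$ is $u^l$. Separating
$\{\rho\le1\}$ from $\{\rho>1\}$, we find
\[
\sum_it_{ji}(X(1))V^{\xi_i}=\E^0\big[Z_\nu(2)\,q_{j,X(1)}(X(2))\,\big|\,\F(1)\big]
=\sqrt{j!}\,\langle\Phi(1;\cdot),P_j\rangle+d_j .
\]
The contribution $d_j$ of $\{\rho>1\}$ is a constant, since it involves only the
increments of $X$ after time $1$. Put
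$w_j(x,s):=\sum_it_{ji}(x)v^{\xi_i}(x,s)-d_j$. By \eqref{Xi bounds} we can choose
$A=B^k$ so large that, with $\delta_j:=A\,j!/k!$,
\begin{equation}\label{confine}
|\Xi_j|\le A\quad\text{and}\quad|\Xi_j-w_j(X(1),S)|\le\delta_j/2
\qquad\text{on }\Omega_1,
\end{equation}
and also
\begin{equation}\label{coef}
\varepsilon\sum_i|t_{ji}(x)|\le\delta_j/2\qquad\text{for }|x|\le2 .
\end{equation}
Let $E$ be the set of $(x,y)\in[-2,2]\times[-A,A]^k$ for which some $s\in D$
satisfies $|y_j-w_j(x,s)|\le\delta_j/2$ for all $j$. It is Borel, because $D$ is
compact and $w(x,\cdot)$ is continuous on $D$. By \eqref{confine} and Proposition
\ref{prop density},
\begin{equation}\label{quarter}
1/4\le B^{k^2}\sup_x\Leb(E_x).
\end{equation}

\emph{Step 2: the sections are small.} Divide $D$ into cubes of side at most
$\varsigma:=n^{-1}(\varepsilon/\Lambda^n)^{1/r}$. The number of cubes needed is at most
\[
(\Lambda^n/\varsigma+1)^n=\exp\{(\vartheta/r+o(1))\,n^2\log n\}.
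\]
Fix $|x|\le2$. On each cube, $v^{\xi_i}(x,\cdot)$ differs from a Taylor polynomial of
degree at most $r-1$ by at most $\Lambda^n(n\varsigma)^r=\varepsilon$. By
\eqref{coef}, there is a polynomial map $Q$ of degree at most $r-1$ with
$|w_j(x,\cdot)-Q_j|\le\delta_j/2$ on that cube. So $E_x$ is covered by the sets
$\mathcal T(Q)$, one for each cube.

For $j>n$ we have $\delta_j/A=j!/k!\le n^{-(k-j)}$. Lemma \ref{lem tube} therefore gives
\[
\Leb(\mathcal T(Q))\le(2r)^nB^{k^2}n^{-(k-n)(k-n-1)/2}.
\]
Since $k^2=o(n^2\log n)$, inequality \eqref{quarter} becomes
\[
\frac14\le\exp\Big\{\Big(\frac\vartheta r-\frac{(\vartheta-1)^2}2+o(1)\Big)n^2\log n\Big\}.
\]
This is false for large $n$ if $(\vartheta-1)^2>2\vartheta/r$.

If $r=1$, each $Q$ is constant, and
\[
\Leb(\mathcal T(Q))\le\prod_{j\le k}(2\delta_j)=(2A)^k\prod_{i=2}^ki^{-(i-1)}
=\exp\{-(\vartheta^2/2+o(1))\,n^2\log n\}.
\]
The coefficient of $n^2\log n$ in the exponent is then $\vartheta-\vartheta^2/2+o(1)$.
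This contradicts \eqref{quarter} for large $n$ when $\vartheta>2$.
\end{proof}

Fix arbitrary numbers $\Lambda_r\ge4$, $r\ge2$. Call a summary \emph{smooth} if it is
$(r,\Lambda_r)$-regular for every $r\ge2$.

\begin{theorem}\label{thm dim}
In the setting of Section \ref{sec 41}, let $n(\varepsilon,m)$ be the least dimension
of a smooth summary with error at most $\varepsilon$, and let
\[
n_*:=\min\Big\{m,\ \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\}.
\]
As $\varepsilon\to0$ and $m\to\infty$ in any manner, with $m=\infty$ allowed,
\[
n(\varepsilon,m)=(1+o(1))\,n_* ,
\]
and the reduced problems of Theorem \ref{thm main} attain this asymptotic dimension.
For fixed $\Lambda$, every $(1,\Lambda)$-regular summary with error at most
$\varepsilon$ has dimension at least $(1/2-o(1))\,n_*$.
\end{theorem}

\begin{proof}
The summaries given by Theorem \ref{thm main} are smooth. Part (i) of that theorem
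gives $n(\varepsilon,m)\le m$. For $\delta>0$ and
$n=\lceil(1+\delta)\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$, part (iii) gives
$\varepsilon_n=\varepsilon^{1+\delta+o(1)}$, which is eventually below $\varepsilon$.
This proves the upper bound.

For the lower bound, let $\vartheta'>\vartheta>1$, and choose $r\ge2$ with
$(\vartheta-1)^2>2\vartheta/r$. Put $n:=\lfloor n_*/\vartheta'\rfloor$, which tends to
infinity. Then $\vartheta n<m$, and for small $\varepsilon$,
\[
\vartheta n\log n\le n_*\log n_*\le\log(1/\varepsilon).
\]
By Theorem \ref{thm lower}, every smooth summary of dimension $n$ eventually has error
greater than $\varepsilon$. The same holds in smaller dimensions, because adding zero
coordinates preserves both the error and regularity. Let $\vartheta'$ decrease to $1$.
For the last assertion, repeat the argument with $r=1$ and $\vartheta'>\vartheta>2$.
\end{proof}

\section{Discussions}\label{sec disc}

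Section \ref{sec 51} records how far the factorial bound extends, and Section
\ref{sec 52} states what the lower bounds leave open.

\subsection{Multidimensional states and other controls}\label{sec 51}

The proof of Proposition \ref{prop gauss} uses nothing about $X(\cdot)$ except that it
is progressively measurable. Suppose that $X$ and $W^0$ take values in $\R^d$, and that
$g=\sigma^{-1}b$ is affine in the scalar parameter. If $C$ and $\kappa$ bound the
Euclidean norms of $g$ and $g_1$, the same proof gives \eqref{gauss bound}, with no
dependence on $d$. The reduced problem then has $d+n+1$ state variables.

The bound does not involve $N$, $\gamma$ or $\lambda$ either. The first estimate of
Lemma \ref{lem transfer}, and with it the transfer of $\delta$-optimal controls,
therefore holds in the affine case for any class of $\F$-adapted controls and any
$\F(T)$-measurable rewards with $\|G\|<\infty$. By contrast, the proof of Proposition
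\ref{prop sample} uses that $N$ is finite.

\subsection{The scope of the lower bounds}\label{sec 52}

The growth of the dimension in Theorem \ref{thm dim} is due to the change point. If the
drift were equal to $U$ from the start, the likelihood $e^{uX(t)-u^2t/2}$ would be a
function of $(t,X(t))$, and no further variable would be needed for any prior. It is the
average over the unknown time in \eqref{expansion} that makes the filter depend on the
whole graph of the observation.

Theorems \ref{thm lower} and \ref{thm dim} concern a state that is chosen before the
rewards, as in \cite{AKL} and in Theorem \ref{thm main}. A single fixed problem may well
be solvable with fewer variables. For summaries that are only Lipschitz, we have not
closed the gap between the constants $1/2$ and $1$. Finally, Proposition
\ref{prop sharp} shows that $n^{-1/2}$ is the exact worst-case rate for approximating the
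likelihood by models with $n$ regimes. It does not show that optimal values converge
this slowly.

\end{document}
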